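# Splitting a Single Gaussian: The Critical Neighborhood Size of DGRADE in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density-based methods often count clusters by moving each point to the densest of its $s$ nearest neighbors. DGRADE, the seeding and model selection step of Bregman Bubble Clustering, is such a method, and it is intended for high-dimensional data. We determine how large $s$ must be before it stops splitting a single cluster. Take $n$ points from a standard Gaussian in $\mathbb R^d$, cluster all of them under Squared Euclidean distance, and let $s^*$ be the largest $s$ that gives more than one cluster. We find $\ln s^*$ up to a factor $1+o(1)$, in probability, for every sequence $d=d(n)$. The answer is not monotone in the dimension. The size $s^*$ is $n^{4/(d+4)+o(1)}$ for fixed $d$, falls to a minimum of $2^{(1+o(1))\sqrt{2\log_2 n}}$ near $d=\sqrt{8\log_2 n}$, and rises to $n^{2/3+o(1)}$ when $d/\ln n\to\infty$. In the last regime, the lower bound persists even if the true density is supplied, and we find the exponent of the number of spurious clusters for $s$ polynomial in $n$. In that regime, no value of $s$ recovers both a Gaussian cluster of $n$ points and a distant one of $n^{2/3-\epsilon}$ points, however dense the latter is. The exponent $2/3$ is tight.

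## 1 Introduction

Gene-expression and text datasets often contain dense groups of very different sizes, and their number is rarely known in advance. Gupta and Ghosh [GG06] search for such groups with a local method, Bregman Bubble Clustering. They obtain the number of clusters and the seeds from a second algorithm, Density Gradient Enumeration (DGRADE). DGRADE scores each point by its average divergence from its $s$ nearest neighbors and links it to the best-scoring one. Each point that links to itself starts a cluster.

The neighborhood size $s$ limits what DGRADE can find. A group with far fewer than $s$ points can be absorbed by a larger one, so a search for small dense clusters calls for a small $s$. But a small $s$ breaks large clusters into pieces. In [GG06], $s$ is chosen by scanning the cluster counts. How small can it be, however it is chosen?

We answer this for the Gaussian, the cluster model that corresponds to Squared Euclidean distance. There are two obstacles. The first is *noise*: near the mode the density is almost flat, and sampling fluctuations create false optima. The second is *geometry*: in high dimension the most central sample points are nearly orthogonal, so many ordinary points are closer to each of them than they are to one another. We show that these two obstacles determine the critical size in every dimension.

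### 1.1 Contributions

All results concern spherical Gaussian data, Squared Euclidean distance, and DGRADE run on all the points.

1. We give an explicit $T(n,d)$ such that $\ln s^*/T\to1$ in probability for every sequence $d(n)$ (Theorem 3.1). In no dimension does the count settle at one before $s=2^{(1-o(1))\sqrt{2\log_2n}}$.

2. For $d\ge(\ln n)^{1/4}$, we show that the geometric obstacle remains when points are ranked by their true density (Proposition 6.1).

3. For $d/\ln n\to\infty$ and $s=n^a$ with $0<a\le2/3$, we show that the number of clusters is $n^{b+o(1)}$, where $b=\frac13(\sqrt{2(1-a)}-\sqrt a)^2$ (Theorem 7.1).

4. For $d/\ln n\to\infty$, we construct a well-separated two-cluster example on which every value of $s$ fails, and show that its size exponent $2/3$ is tight (Proposition 8.1).

The bounds hold simultaneously over the stated ranges of $s$, so they also apply when $s$ is chosen from the data.

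**Notation:** Vectors are bold, $B(\mathbf x,r)$ is a closed Euclidean ball, and $\gamma$ is the standard Gaussian measure, whose value on a set we call its *mass*. We write $L=\ln n$ and $h(v)=v-1-\ln v$. The letters $c,C$ denote positive constants, which may depend on fixed parameters such as $\epsilon$ but not on $n,d,s$. "W.h.p." means with probability tending to one as $n\to\infty$.

## 2 Background

### 2.1 DGRADE

We follow the step-by-step description in [GG06, Section 10.3], writing $s$ for the parameter called $s_{one}$ there. Let $\mathcal N_s(\mathbf x)$ consist of the $s$ data points nearest to the data point $\mathbf x$, including $\mathbf x$. The cost of $\mathbf x$ is

$$Q_s(\mathbf x)=\frac1s\sum_{\mathbf y\in\mathcal N_s(\mathbf x)}\|\mathbf y-\mathbf x\|^2 .$$

Each point links to the member of $\mathcal N_s(\mathbf x)$ with least cost, with ties broken by index. A point that links to itself is a *root*. The roots are the seeds, and the clusters are the trees leading to them. We write $k(s)$ for the number of roots.

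### 2.2 Mode seeking in fixed dimension

**Hill climbing:** Clustering by ascent on a neighborhood graph goes back to [KNF76], and a nearest-neighbor version is evaluated in [DFLP12]. The cost $Q_s$ is the squared empirical distance to a measure of [CCM11]. Consistency results for related procedures appear in [KL11, DK14, JK17, ZC26]. They give sufficient conditions in fixed dimension, and use pruning or thresholding to remove false modes.

**Critical bandwidth:** The size $s^*$ is an analogue of Silverman's critical bandwidth [Sil81]. For a smooth unimodal density on a bounded interval, under regularity conditions, that bandwidth has order $n^{-1/5}$ [MMF92]. Spurious modes in higher fixed dimension are studied in [KM97]. Our fixed-dimension exponent corresponds to the familiar bandwidth $n^{-1/(d+4)}$ and is expected from this literature. Extrapolating it would wrongly suggest that tiny neighborhoods suffice in high dimension.

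### 2.3 Nearest neighbors in high dimension

Central points of a high-dimensional sample become *hubs*, which occur in many neighbor lists [NRT83, RNI10]. The closest work to our geometric argument analyzes greedy search on neighborhood graphs of uniform points on a sphere [Laa18, PS20]. There, near-orthogonality already produces the factor $2^{d/2}$ that we meet when $d=o(\ln n)$. In a Gaussian sample the norms also fluctuate, and they affect both the neighborhoods and the scores. To our knowledge, neither the threshold across all dimensions nor the exponents in Section 7 were known.

## 3 The Critical Neighborhood Size

### 3.1 Problem Definition

Let the data be $n\ge2$ independent points from $\gamma$ on $\mathbb R^d$, where $d=d(n)\ge1$ is arbitrary. Clearly $k(1)=n$ and $k(n)=1$. We study

$$s^*=\max\{s:k(s)\ge2\}.$$

By an affine change of coordinates, this also covers any nondegenerate Gaussian under its own Mahalanobis distance.

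### 3.2 The threshold

For $0<w<1$, let $\sigma_w\in(w,1)$ solve $\sigma+\sigma^2w=2w$, and put

$$J(w)=h(\sigma_w)+(1-\sigma_w)^2w .$$

Define $\rho\in(0,1)$ by $\frac d2h(\rho)=L$. The most central sample points have squared norm about $\rho d$. The noise term, the hub term and the threshold are

$$A=\frac{4L}{d+4},\qquad H=L-\frac d2J(\rho),\qquad T=\max(A,H).$$

**Theorem 3.1.** *Fix $0<\epsilon<1$. There is $c>0$ such that, for every sequence $d(n)$, the following hold w.h.p.*

*(a) $k(s)=1$ for every $s$ with $e^{(1+\epsilon)T}\le s\le n$.*

*(b) $k(s)\ge e^{cT}$ for every $s$ with $L\le s\le e^{(1-\epsilon)T}$ and $|\ln s-A|\ge\epsilon T$.*

*Consequently $\ln s^*/T\to1$ in probability.*

We prove (a) in Section 5 and the rest in Section 6. First we record the size of $T$. Throughout, $\theta=1-\rho$ and $M=d\theta^2$.

**Proposition 3.2.** *For $0<w<1$,*

$$(1-w)^2/8\le h(w)-J(w)\le2(1-w)^2. \tag{1}$$

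*Moreover, $M/16\le H\le M$, $M\ge\min(d/4,2L)$, and $c\sqrt L\le T\le L$. If $d=o(L)$ then $H\sim\frac d2\ln2$, and if $d/L\to\infty$ then $H\sim\frac23L$. Finally, $\min_dT\sim\sqrt{2L\ln2}$, attained at $d\sim\sqrt{8L/\ln2}$.*

*Proof.* Write $\sigma=\sigma_w$. Its equation gives $\sigma-w=w(1-\sigma^2)$ and $w/\sigma=(1+w\sigma)/2$. The first of these yields

$$h(w)-J(w)=h(w/\sigma)+(1-\sigma)^2w/\sigma. \tag{2}$$

The number $x=1-w/\sigma$ lies between $(1-w)/2$ and $\min(1-w,1/2)$. For $0\le x\le1/2$ we have $x^2/2\le h(1-x)\le x^2$. This proves (1), and taking $w=\rho$ gives $M/16\le H\le M$.

If $\rho\le1/2$ then $M\ge d/4$. Otherwise $h(\rho)\le\theta^2$, so $M\ge2L$. Thus $T\ge c\sqrt L$, using $A$ when $d\le\sqrt L$ and $H$ otherwise. The bound $T\le L$ is immediate.

If $d=o(L)$, then $\sigma_\rho\to0$ and $\rho/\sigma_\rho\to1/2$, so (2) at $w=\rho$ tends to $\ln2$. If $d/L\to\infty$, then $\theta\to0$ and

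$$1-\sigma_\rho=\frac{\theta}{1+\rho+\rho\sigma_\rho}\sim\frac\theta3 .$$

Hence $J(\rho)\sim\theta^2/6\sim h(\rho)/3$.

For the last claim, only $d$ of order $\sqrt L$ can give $T=O(\sqrt L)$. There $AH\sim2L\ln2$, and the two terms balance at the stated $d$. □

## 4 Balls and Costs in a Gaussian Sample

### 4.1 Two standard facts

**Tails:** If $\mathbf y\sim\gamma$ and $\|\mathbf x\|^2=u$, then for $z>0$ [Bir01],

$$\Pr\Big(\big|\|\mathbf y-\mathbf x\|^2-d-u\big|\ge2\sqrt{(d+2u)z}+2z\Big)\le2e^{-z}. \tag{3}$$

So w.h.p. every sample point satisfies $\big|\|\mathbf x\|^2-d\big|\le C(\sqrt{dL}+L)$, and hence $\|\mathbf x\|^2\le CdL$.

**Counts:** Suppose a set is determined by one sample point. Given that point, the number $N$ of other sample points in the set is binomial, with mean $\mu$ equal to $n-1$ times its mass. By Bernstein's inequality, with probability at least $1-n^{-4}$,

$$|N-\mu|\le C(\sqrt{L\mu}+L). \tag{4}$$

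Thus w.h.p. (4) holds for all balls centered at sample points: apply it at the radii where $\mu$ is an integer and use monotonicity. We may also require it for a bounded number of further sets per point.

### 4.2 The mass of a ball

For $w\ge0$ and $\tau>0$, let

$$I(w,\tau)=\max_{0<\sigma\le1}\big[-\ln\sigma+(1-\sigma)(w-\tau/\sigma)\big].$$

The bracket has derivative $(\tau-\sigma-\sigma^2w)/\sigma^2$ in $\sigma$. Therefore

$$I(w,\sigma+\sigma^2w)=h(\sigma)+(1-\sigma)^2w,\qquad I(w,2w)=J(w), \tag{5}$$

for $\sigma\in(0,1]$ in the first identity and $w\in(0,1)$ in the second.

**Lemma 4.1.** *If $\|\mathbf x\|^2=wd$, then $\gamma(B(\mathbf x,\sqrt{\tau d}))\le e^{-dI(w,\tau)/2}$. In particular, $\gamma(B(\mathbf 0,\sqrt{vd}))\le e^{-dh(v)/2}$ for $0<v\le1$.*

*Proof.* For $\lambda=(1-\sigma)/(2\sigma)$, a Gaussian integral gives $\mathbb E\,e^{-\lambda\|\mathbf y-\mathbf x\|^2}=\sigma^{d/2}e^{-(1-\sigma)wd/2}$. Apply Markov's inequality. □

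**Lemma 4.2.** *Let $\|\mathbf x\|^2=wd$, $0\le\beta\le1$ and $0<v\le1$, with $(1-\beta)^2w\le L^2v$. The set of $\mathbf y$ satisfying*

$$\|\mathbf y\|^2\le(\beta^2w+v)d-v\sqrt d/5,\qquad\|\mathbf y-\mathbf x\|^2\le((1-\beta)^2w+v)d$$

*has mass at least*

$$\frac cL\exp\Big(-\frac d2\big(h(v)+\beta^2w\big)-4(1-v)\sqrt d\Big).$$

*Proof.* Put $\eta=4/\sqrt d$ and $v'=v/(1+\eta)$. Then $v'\ge v/5$ and $v'(d+4\sqrt d)=vd$. Consider $\mathbf y=\beta\mathbf x+\sqrt{v'}\,\mathbf g$ with $\mathbf g\sim\gamma$. Let $g_1$ be the coordinate of $\mathbf g$ along $\mathbf x$, or any coordinate if $\mathbf x=\mathbf 0$. By Chebyshev's inequality for the other coordinates, the event

$$-1/(5L)\le g_1\le0,\qquad\big|\|\mathbf g\|^2-d\big|\le3\sqrt d$$

has probability at least $c/L$.

On this event $\|\mathbf y\|^2\le\beta^2wd+v'\|\mathbf g\|^2$, which gives the first condition. The cross term in $\|\mathbf y-\mathbf x\|^2$ is $2(1-\beta)\sqrt{wdv'}\,|g_1|\le v'\sqrt d$, which gives the second.

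On the same event, the density of $\gamma$ relative to the law of $\mathbf y$ is

$$v'^{\,d/2}e^{(\|\mathbf g\|^2-\|\mathbf y\|^2)/2}\ge\exp\Big(-\frac d2\big(h(v')+\beta^2w\big)-\frac32(1-v')\sqrt d\Big).$$

To finish, use $h(v')\le h(v)+(1-v)\eta+\eta^2$ and $1-v'\le1-v+\eta$. □

### 4.3 Costs and central points

Up to sampling noise, the cost ranks points by their norm. The proof is in Appendix A.

**Lemma 4.3.** *W.h.p., for all $s\ge L^{16}$ and all sample points $\mathbf x,\mathbf y$,*

$$\|\mathbf x\|^2-\|\mathbf y\|^2\ge L^8\sqrt{d/s}\quad\Longrightarrow\quad Q_s(\mathbf y)<Q_s(\mathbf x).$$

For fixed $\kappa\in(0,1)$, call a sample point *$\kappa$-central* if $\|\mathbf x\|^2\le\rho(1+\kappa\theta)d$. From $h(\rho)-h(\rho(1+x))=\theta x-(x-\ln(1+x))$ we get

$$\frac{\kappa M}4\le L-\frac d2h\big(\rho(1+\kappa\theta)\big)\le\frac{\kappa M}2,\qquad L-\frac d2h\big(\rho(1-\kappa\theta)\big)\le-\frac{\kappa M}2. \tag{6}$$

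**Lemma 4.4.** *Let $d\ge L^{1/4}$. W.h.p., every sample point has $\|\mathbf x\|^2\ge\rho(1-\kappa\theta)d$, and any two distinct $\kappa$-central points satisfy*

$$2\rho d(1-5\sqrt\kappa\,\theta)\le\|\mathbf x-\mathbf y\|^2\le2\rho d(1+5\sqrt\kappa\,\theta).$$

*Proof.* Here $M\ge L^{1/4}/4\to\infty$. By Lemma 4.1 and (6), the expected number of points violating the first claim is at most $e^{-\kappa M/2}$, and the expected number of central pairs is at most $e^{\kappa M}$.

Directions are uniform and independent of norms. The cosine between two directions exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Taking $t=2\sqrt\kappa\,\theta$, the expected number of central pairs with a larger cosine is at most $2e^{-\kappa M}$. For every remaining central pair, $\|\mathbf x-\mathbf y\|^2$ is within a factor $1\pm t$ of $\|\mathbf x\|^2+\|\mathbf y\|^2$. The claim follows. □

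## 5 Above the Threshold: One Cluster

We show that the central points all see one another, and that every other point sees a point of smaller norm. The next lemma drives the second claim. On the exponential scale, it says that a better neighbor is never harder to find than at the edge of the central region.

**Lemma 5.1.** *Let $0<w_0<1$ and $w\ge w_0$. There are $\sigma\in(0,1)$, $\beta\in[0,1]$ and $v\in[w_0,1]$ such that*

1. $h(\sigma)+(1-\sigma)^2w=J(w_0)$,
2. $(1-\beta)^2w+v=\sigma+\sigma^2w$,
3. $\beta^2w+v\le w$,
4. $(1-\beta)^2w\le\max(1,w)\,v$,
5. $h(v)+\beta^2w\le h(w_0)$.

*Proof.* The left side of item 1 decreases from $\infty$ to $0$ as $\sigma$ runs through $(0,1)$. It therefore defines a smooth function $\sigma=\sigma(w)$, with $\sigma(w_0)=\sigma_{w_0}$ and

$$\sigma'=\frac{\sigma(1-\sigma)}{1+2\sigma w}.$$

The function $w(2-\sigma)$ has derivative at least $2-\sigma-(1-\sigma)/2>1$. At $w_0$ it equals $\sigma(2-\sigma)/(2-\sigma^2)<1$. Let $w_1\in(w_0,1)$ be the point where it equals $1$.

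*Case $w\ge w_1$.* Take $\beta=1-\sigma$ and $v=\sigma$. Items 2 and 4 are immediate. Item 3 is equivalent to $w(2-\sigma)\ge1$, and item 5 follows from item 1 and (1).

*Case $w_0\le w\le w_1$.* Take

$$\beta=1-\frac{\sigma(1+\sigma w)}{2w},\qquad v=(1-\beta^2)w.$$

Then $\beta(w_0)=0$ and $\beta'=\sigma(1-w+\sigma w)/(2w^2)>0$. Also $\beta\le1-\sigma$, because $w(2-\sigma)\le1$. Items 2–4 follow directly. The left side of item 5 is $\Phi(w)=h(w)-\ln(1-\beta^2)$, and $\Phi(w_0)=h(w_0)$. Differentiating,

$$\begin{aligned}w(1+\sigma w)\Phi'(w)&=-(1-w)(1+\sigma w)+\frac{2\beta}{1+\beta}(1-w+\sigma w)\\&\le-(1-w)(1+\sigma w)+\frac{2(1-\sigma)}{2-\sigma}(1-w+\sigma w).\end{aligned}$$

With $\sigma$ held fixed, the last expression is convex in $w$, negative at $w=0$, and zero at $w=1/(2-\sigma)$. It is therefore nonpositive in between. So $\Phi'\le0$, which proves item 5.

In both cases $v<1$ and $h(v)\le h(w_0)$, so $v\ge w_0$. □

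*Proof of Theorem 3.1(a).* We choose $w_0\in(\rho,1)$ and call the sample points with $\|\mathbf x\|^2\le w_0d$ the *core*. We need four properties:

- (P1) $ne^{-dh(w_0)/2}\ge L^4e^{4\sqrt M}$.
- (P2) $ne^{-dJ(w_0)/2}\le e^{(1+\epsilon/2)T}$.
- (P3) $w_0\ge e^{-T/2-o(T)}$.
- (P4) W.h.p., each core point is the center of a ball of mass at most $e^{(1+\epsilon/2)T}/n$ that contains the core.

*Choice for $d\ge L^{1/4}$.* Take $w_0=\rho(1+\kappa\theta)$, where $96\sqrt\kappa=\epsilon/2$. Then (P1) follows from (6). For (P3), note that $\ln\rho\ge-1-2L/d$ and $2L/d=(1+4/d)A/2$.

Suppose $w\ge\rho(1-\kappa\theta)$ and $\tau\le2\rho(1+5\sqrt\kappa\,\theta)$. Inserting $\sigma=\sigma_\rho\ge\rho$ in the definition of $I$ gives

$$I(w,\tau)\ge J(\rho)-(\kappa+10\sqrt\kappa)\theta^2.$$

Hence $ne^{-dI(w,\tau)/2}\le e^{H+6\sqrt\kappa M}\le e^{(1+\epsilon/2)T}$. This gives (P2) by (5), and (P4) by Lemmas 4.1 and 4.4.

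*Choice for $d<L^{1/4}$.* Here $M\le d=o(A)$, so $T=A$. Define $w_0$ by $\frac d2h(w_0)=L-T$, that is, $h(w_0)=T/2$. Then $w_0\to0$, (P1) and (P3) are immediate, and (P2) follows from (1). The ball of radius $2\sqrt{w_0d}$ about a core point contains the core and lies in $B(\mathbf 0,3\sqrt{w_0d})$. The latter has mass at most $e^{-dh(9w_0)/2}\le3^de^T/n$, which gives (P4).

*Conclusion.* Let $s\ge e^{(1+\epsilon)T}$. By (4), any ball of mass at most $e^{(1+\epsilon/2)T}/n$ about a sample point $\mathbf x$ holds at most $s$ sample points. All of them therefore lie in $\mathcal N_s(\mathbf x)$. By (P4), the core contains at most one root.

Now let $\|\mathbf x\|^2=wd>w_0d$, and take $\sigma,\beta,v$ from Lemma 5.1. By item 1, Lemma 4.1 and (P2), the ball of squared radius $(\sigma+\sigma^2w)d$ about $\mathbf x$ has mass at most $e^{(1+\epsilon/2)T}/n$. Since $w\le CL$, item 4 lets us apply Lemma 4.2, and by item 2 the resulting set lies in this ball.

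By item 5, (P1) and $v\ge\rho$, that set has mass at least $cL^3/n$. So by (4) it contains a sample point $\mathbf y$, and $\mathbf y\in\mathcal N_s(\mathbf x)$. By item 3, (P3) and $T\ge c\sqrt L$,

$$\|\mathbf x\|^2-\|\mathbf y\|^2\ge w_0\sqrt d/5\ge L^8\sqrt{d/s}.$$

Lemma 4.3 shows that $\mathbf x$ is not a root. The events used do not depend on $s$, and a root always exists. Hence $k(s)=1$ throughout the range. □

## 6 Below the Threshold: Many Clusters

### 6.1 Splitting by geometry

**Proposition 6.1.** *Let $d\ge L^{1/4}$ and fix $0<\epsilon<1$. W.h.p., there are at least $e^{cH}$ sample points $\mathbf x$ such that, for every $s\le e^{(1-\epsilon)H}$,*

$$\|\mathbf y\|^2\ge\|\mathbf x\|^2+c\rho\sqrt d\qquad\text{for all }\mathbf y\in\mathcal N_s(\mathbf x)\setminus\{\mathbf x\}.$$

*In particular, all of them are roots if points are ranked by their true density.*

*Proof.* Fix a small $\kappa$ with $12\sqrt\kappa\le1/2$, and write $\sigma=\sigma_\rho$. For a $\kappa$-central point with $\|\mathbf x\|^2=wd$, apply Lemma 4.2 with

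$$\beta=1-\sigma,\qquad v=\sigma-12\sqrt\kappa\,\rho\theta .$$

Here $v=\sigma(1-\eta)$ with $\eta\le12\sqrt\kappa\,\theta\le1/2$. So $(1-\beta)^2w\le2v$, as the lemma requires, and $1-v\le2\theta$. Next,

$$(1-\beta)^2w+v\le2\rho+\kappa\rho\theta-12\sqrt\kappa\,\rho\theta<2\rho(1-5\sqrt\kappa\,\theta).$$

Since $h(v)\le h(\sigma)+\theta\eta+\eta^2$, we also have $h(v)+\beta^2w\le J(\rho)+19\sqrt\kappa\,\theta^2$.

By (4), at least $\exp(H-10\sqrt\kappa M-o(M))$ other points are therefore at squared distance less than $2\rho d(1-5\sqrt\kappa\,\theta)$ from $\mathbf x$. For small $\kappa$ this number exceeds $e^{(1-\epsilon)H}$. By Lemma 4.4, $\mathcal N_s(\mathbf x)$ contains no other $\kappa$-central point.

If $\mathbf x$ is even $(\kappa/2)$-central, the squared norms of its other neighbors thus exceed its own by at least $\kappa\rho\theta d/2\ge c\rho\sqrt d$. By (6) and Lemma 4.2 at the origin, the number of $(\kappa/2)$-central points is binomial with mean at least $e^{\kappa M/8-o(M)}$. W.h.p. it exceeds $e^{\kappa H/10}$. □

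### 6.2 Splitting by noise

**Proposition 6.2.** *Let $d=O(\sqrt L)$ and fix $0<\epsilon<1$. W.h.p., $k(s)\ge n^{\epsilon/2}$ for every $s$ with $L\le s\le e^{(1-\epsilon)A}$.*

*Proof.* Fix $s$ and put $m=s-1$. Replace the sample by a Poisson process with intensity measure $n\gamma$. We exhibit an event that forces $n^{\epsilon/2}$ roots and fails with probability at most $\exp(-n^{\epsilon/2})$. The process has exactly $n$ points with probability at least $c/\sqrt n$, so conditioning on this and a union bound over $s$ then finish the proof.

*Cells.* Let $\lambda=n(2\pi)^{-d/2}$. Define $r$ by $\lambda\,\mathrm{vol}\,B(\mathbf 0,r)=m$, so that $r^d\le(Cd)^{d/2}m/n$. On the ball $B(\mathbf 0,R)$ with $R=m^{-1/4}$, the intensity lies between $\lambda(1-m^{-1/2})$ and $\lambda$. Since $m^{1+d/4}\le n^{1-\epsilon}$,

$$(R/r)^d\ge n^\epsilon(Cd)^{-d/2}.$$

Thus $R/r\to\infty$, and $B(\mathbf 0,R)$ contains at least $(R/36r)^d\ge n^{\epsilon-o(1)}$ disjoint balls of radius $9r$. We call them cells.

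Put $t=r^2$, $q_0=mtd/(d+2)$ and $\nu=t\sqrt m/d$. For a parameter $z\ge1$, call the cell with center $\mathbf o$ *good* if both of the following hold.

- (G1) Some point in $B(\mathbf o,r)$ has $m$ other points within distance $r$ whose squared distances from it sum to less than $q_0-z\nu$.
- (G2) Every point $\mathbf y$ with $3r<\|\mathbf y-\mathbf o\|\le8r$ satisfies $\sum_{\mathbf y'\ne\mathbf y}(t-\|\mathbf y-\mathbf y'\|^2)_+\le mt-q_0+z\nu$.

*A good cell contains a root.* By (G2), points in the annulus have $sQ_s\ge q_0-z\nu$. By (G1), the best point of $B(\mathbf o,8r)$ therefore lies in $B(\mathbf o,3r)$. The $s$ points in (G1) are within $5r$ of it. So its neighborhood lies in $B(\mathbf o,8r)$, and it is a root.

*For some $z$ with $z^2=o(L)$, (G2) has probability at least $1/2$.* Adding points can only destroy (G2), so we may raise the intensity to $\lambda$. For a fixed location $\mathbf y$, the sum then has mean $mt-q_0$. It has a Poisson$(m)$ number of terms, each distributed as

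$$t(1-U^{2/d})\le(2t/d)\ln(1/U),\qquad U\text{ uniform on }(0,1).$$

By the Chernoff bound, it exceeds its mean by $z\nu$ with probability at most $e^{-z^2/128}$ for $z\le\sqrt m$. The expected number of violating points is thus at most $8^dme^{-z^2/128}$. If $d>\frac14\ln L$, take $z^2=C(d+\ln m)$. This is $o(L)$, because $\ln m\le4L/d$.

If $d\le\frac14\ln L$, we use a uniform bound instead. For $N$ independent points and a class of VC dimension $V$, the expected largest deviation of a count from its mean is at most $C\sqrt{VN}$ [Ver18, Section 8.3]. Balls have $V=d+1$, and the cell contains a Poisson$(9^dm)$ number of points. So with probability at least $1/2$, all balls in the cell have counts within $C\sqrt{d\,9^dm}$ of their means. The sum in (G2) is at most the integral of the count of $B(\mathbf y,\sqrt\tau)$ over $0\le\tau\le t$. Hence $z=Cd^{3/2}3^d$ works, and again $z^2=o(L)$.

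In both cases $z=o(\sqrt m)$.

*(G1) has probability at least $e^{-Cz^2}$.* In the cell, the process contains two independent homogeneous processes, with intensities $\lambda m^{-1/2}$ and $\lambda(1-2m^{-1/2})$. With probability at least $1/2$, the first has a point $\mathbf x\in B(\mathbf o,r)$. Let

$$t'=t\Big(1-\frac{18z}{d\sqrt m}\Big).$$

The number of points of the second process in $B(\mathbf x,\sqrt{t'})$ is Poisson, with mean in $[m-20z\sqrt m,\,m]$. By Stirling's formula, summed over the values in $[m,m+\sqrt m]$, this number is at least $m$ with probability at least $e^{-Cz^2}$.

Given that, choose $m$ of the points at random. Their squared distances from $\mathbf x$ are independent, with mean $t'd/(d+2)$ and variance at most $8t^2/d^2$. By Chebyshev's inequality, with probability at least $1/2$ their sum is at most $q_0-6z\nu+4\nu<q_0-z\nu$.

*Conclusion.* Event (G1) depends only on $B(\mathbf o,2r)$, and (G2) only on the rest of the cell. So the cells are good independently, each with probability $n^{-o(1)}$. A Chernoff bound gives $n^{\epsilon/2}$ good cells with the required probability. □

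### 6.3 Combining the two obstacles

*Proof of Theorem 3.1(b).* If $\ln s\le A-\epsilon T$, then $A\ge\epsilon T\ge c\sqrt L$. Hence $d=O(\sqrt L)$, and Proposition 6.2 gives $k(s)\ge n^{\epsilon/2}\ge e^{\epsilon T/2}$.

If $A+\epsilon T\le\ln s\le(1-\epsilon)T$, then $T=H>A$, so $d\ge L^{1/4}$. As in (P3), $\rho\ge e^{-A/2-o(T)}$, and therefore $\rho\sqrt s\ge e^{\epsilon T/3}$. By Lemma 4.3, all the points of Proposition 6.1 are roots.

For the final assertion, let $\epsilon<1/5$. For large $n$, the interval $[(1-5\epsilon)T,(1-\epsilon)T]$ contains the logarithm of an integer covered by (b). Together with (a), this gives $(1-5\epsilon)T\le\ln s^*\le(1+\epsilon)T$ w.h.p. □

## 7 Counting Clusters in High Dimension

Let $b(a)=\frac13(\sqrt{2(1-a)}-\sqrt a)^2$ for $0\le a\le2/3$, and $b(a)=0$ for $a>2/3$.

**Theorem 7.1.** *Let $d/L\to\infty$ and fix $\epsilon>0$. W.h.p., writing $a=\ln s/L$,*

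$$k(s)\ge n^{b(a)-\epsilon}\ \text{ for all }1\le s\le n,\qquad k(s)\le n^{b(a)+\epsilon}\ \text{ for all }n^\epsilon\le s\le n.$$

*Proof.* We may assume that $\epsilon$ is small. Put $\Delta=2\sqrt{dL}$ and

$$\alpha(\mathbf y)=\frac{d-\|\mathbf y\|^2}\Delta,\qquad g_{\mathbf x}(\mathbf y)=\frac{\sqrt2\langle\mathbf x,\mathbf y\rangle}\Delta,\qquad\psi_{\mathbf x}=\alpha+\sqrt2\,g_{\mathbf x}.$$

Then

$$\|\mathbf x-\mathbf y\|^2=2d-\Delta\big(\alpha(\mathbf x)+\psi_{\mathbf x}(\mathbf y)\big). \tag{7}$$

For $|\alpha(\mathbf x)|\le2$, $\mathbf y\sim\gamma$ and fixed $\lambda_1,\lambda_2$, a Gaussian integral gives

$$L^{-1}\ln\mathbb E\exp\big(L(\lambda_1\alpha+\lambda_2g_{\mathbf x})\big)\to(\lambda_1^2+\lambda_2^2)/4,$$

uniformly in $\mathbf x$. By the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], the pair $(\alpha,g_{\mathbf x})$ satisfies a large deviation principle with speed $L$ and rate $\alpha^2+g^2$. So for each fixed closed convex $\Pi\subset\mathbb R^2$ with nonempty interior,

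$$\Pr\big((\alpha,g_{\mathbf x})\in\Pi\big)=n^{-\mathrm{dist}(0,\Pi)^2+o(1)}. \tag{8}$$

This is uniform in $\mathbf x$, since it holds along every sequence of such points. In particular, w.h.p. all sample points have $|\alpha|\le2$.

Let $\Pi_a$ be the half-plane $\alpha+\sqrt2g\ge\sqrt{3(1-a)}$. For fixed $0<a<2/3$, by (4) and (8), it contains $n^{a+o(1)}$ points as seen from each sample point. The largest $\alpha$ in its intersection with the unit disk is

$$\alpha_a=\sqrt{(1-a)/3}+\sqrt{2a/3},\qquad\text{and}\qquad1-\alpha_a^2=b(a).$$

Fix such an $a$ and a small $\eta>0$.

*Upper bound.* Let $s\ge n^{a+\eta}$. By (7), $\mathcal N_s(\mathbf x)$ contains all the points in $\Pi_a$. The set $\Pi_a\cap\{\alpha\ge\alpha_a-\eta\}$ meets the open unit disk, so w.h.p. it contains a point for every $\mathbf x$. By Lemma 4.3, every root has $\alpha\ge\alpha_a-2\eta$. Hence

$$k(s)\le n^{1-(\alpha_a-2\eta)^2+o(1)}.$$

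*Lower bound for polynomial $s$.* Fix $\delta>0$ and let $n^\delta\le s\le n^{a-\eta}$. All other members of $\mathcal N_s(\mathbf x)$ then lie in $\Pi_a$. The set $\Pi_a\cap\{\alpha\ge\alpha_a+\eta\}$ misses the closed unit disk. Given $\mathbf x$, it therefore holds no other sample point with probability $1-o(1)$. In that case, if $\alpha(\mathbf x)\ge\alpha_a+2\eta$, Lemma 4.3 makes $\mathbf x$ a root for all these $s$. By Markov's inequality, w.h.p. at least half of the points with $\alpha\ge\alpha_a+2\eta$ are roots. Hence

$$k(s)\ge n^{1-(\alpha_a+2\eta)^2-o(1)}.$$

Now take a fine finite grid of values of $a$ and a small $\eta$. By continuity, both claims hold for all $s\ge n^\delta$, for any fixed $\delta>0$. Where $b\le\epsilon$, the lower bound is just $k(s)\ge1$.

*Lower bound for small $s$.* It remains to prove $k(s)\ge n^{2/3-\epsilon}$ for all $s\le n^\delta$, for some $\delta>0$. Choose $\eta>0$ with $1-(1/\sqrt3+2\eta)^2>2/3-\epsilon$. Then choose $0<\zeta<\eta/5$ so small that

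$$\{\alpha\ge1/\sqrt3+\eta,\ \ \alpha+\sqrt2g\ge\sqrt3-\zeta\}$$

misses the closed unit disk. This is possible because $\Pi_0$ meets the disk only at a point with $\alpha=1/\sqrt3$. Put $\delta=\zeta/2$.

Condition on a sample point with $1/\sqrt3+2\eta\le\alpha(\mathbf x)\le2$. Let $\mathcal Y$ consist of the other points with $\psi_{\mathbf x}\ge\sqrt3-\zeta$. By (8), with probability $1-o(1)$:

1. $|\mathcal Y|\ge n^\delta$.
2. Every $\mathbf y\in\mathcal Y$ has $\psi_{\mathbf x}(\mathbf y)\le\sqrt3+\zeta$ and $-2\le\alpha(\mathbf y)\le1/\sqrt3+\eta$.
3. No $\mathbf y\in\mathcal Y$ and third point $\mathbf y'$ have $\psi_{\mathbf y}(\mathbf y')\ge\sqrt3+2\zeta$.

For item 3, the expected number of such pairs with $|\alpha(\mathbf y)|\le2$ is at most

$$n^{2-(\sqrt3-\zeta)^2/3-(\sqrt3+2\zeta)^2/3+o(1)}\to0.$$

Put $\tau=2d-\Delta(\alpha(\mathbf x)+\sqrt3-\zeta)$. For $s\le n^\delta$, the other neighbors of $\mathbf x$ lie in $\mathcal Y$, so $sQ_s(\mathbf x)\le(s-1)\tau$. By (7), each $\mathbf y\in\mathcal Y$ has squared distance at least $\tau-2\zeta\Delta$ from $\mathbf x$. Its squared distance from every third point is at least $\tau+(\eta-3\zeta)\Delta>\tau+2\zeta\Delta$.

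For $s\ge3$ this gives $sQ_s(\mathbf y)>(s-1)\tau$, so $\mathbf x$ is a root. For $s=2$, the point $\mathbf x$ and its nearest neighbor are mutual nearest neighbors, and one of the two is a root. By item 2, different $\mathbf x$ give different pairs. Markov's inequality finishes the count as before, and $s=1$ is trivial. □

## 8 Example: A Small Dense Cluster That No Neighborhood Size Recovers

Take $n$ points from $N(\mathbf 0,\mathbf I)$ and $n'\le n$ points from $N(\boldsymbol\mu,\omega^2\mathbf I)$, where $0<\omega\le1$ and $\|\boldsymbol\mu\|\ge10\sqrt d$. The second cluster may be arbitrarily dense and arbitrarily far away.

**Proposition 8.1.** *Let $d/L\to\infty$ and fix $0<\epsilon<1/3$.*

*(a) If $1\le n'\le n^{2/3-\epsilon}$, then w.h.p., for every $s$, DGRADE either splits the first cluster into at least $n^c$ pieces or places no seed in the second.*

*(b) If $n'\ge n^{2/3+\epsilon}$, then w.h.p. DGRADE with $s=\lceil n^{2/3+\epsilon/2}\rceil$ returns exactly the two clusters.*

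*Proof.* By (3), w.h.p. every point is within $1.1\sqrt d$ of its cluster mean. Distances within a cluster are then at most $0.22\|\boldsymbol\mu\|$. Distances between the clusters lie between $0.78\|\boldsymbol\mu\|$ and $1.22\|\boldsymbol\mu\|$. So DGRADE treats any cluster with at least $s$ points as if the other were absent. Part (b) follows by applying Theorem 3.1(a) to each cluster.

In (a), Theorem 7.1 handles all $s\le n^{2/3-\epsilon/2}$. For larger $s$ we have $n'/s\to0$. Every point of the first cluster then has cost at most $(0.22^2+o(1))\|\boldsymbol\mu\|^2$. Every point of the second has cost at least $(0.78^2-o(1))\|\boldsymbol\mu\|^2$ and has a neighbor in the first. So the second cluster contains no root. □

## 9 Concluding Remarks

On a Gaussian cluster, the neighborhood size that DGRADE needs is set by sampling noise below dimension about $\sqrt{8\log_2n}$, and by the geometry of the central points above it. When $d/\ln n\to\infty$, neither a better rule for selecting $s$ nor the true density lowers the exponent $2/3$. Recovering smaller clusters calls for a further change, such as merging roots. Our lower bounds do not apply to methods that do this.

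The results are asymptotic and on a logarithmic scale, so they do not predict counts on small datasets. Also, Theorem 3.1 locates $s^*$ in every dimension, but part (b) omits $s<\ln n$ and a window around $n^{4/(d+4)}$. Theorem 7.1 covers these values when $d/\ln n\to\infty$. In other dimensions we have not proved that every size below the threshold splits the sample.

## References

[Bir01] L. Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS, 2001.

[CCM11] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 11, 2011.

[DFLP12] R. Duin, A. Fred, M. Loog, and E. Pękalska. Mode seeking clustering by KNN and mean shift evaluated. In *SSPR/SPR*, 2012.

[DK14] S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. In *NIPS*, 2014.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

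[GG06] G. Gupta and J. Ghosh. Bregman Bubble Clustering: A robust framework for mining dense clusters. Technical Report IDEAL-2006-TR04, University of Texas at Austin, 2006.

[JK17] H. Jiang and S. Kpotufe. Modal-set estimation with an application to clustering. In *AISTATS*, 2017.

[KL11] S. Kpotufe and U. von Luxburg. Pruning nearest neighbor cluster trees. In *ICML*, 2011.

[KM97] V. Konakov and E. Mammen. The shape of kernel density estimates in higher dimensions. *Math. Methods Statist.*, 6, 1997.

[KNF76] W. Koontz, P. Narendra, and K. Fukunaga. A graph-theoretic approach to nonparametric cluster analysis. *IEEE Trans. Computers*, 25, 1976.

[Laa18] T. Laarhoven. Graph-based time-space trade-offs for approximate near neighbors. In *SoCG*, 2018.

[MMF92] E. Mammen, J. S. Marron, and N. I. Fisher. Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields*, 91, 1992.

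[NRT83] C. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 15, 1983.

[PS20] L. Prokhorenkova and A. Shekhovtsov. Graph-based nearest neighbor search: From practice to theory. In *ICML*, 2020.

[RNI10] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

[Sil81] B. W. Silverman. Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. B*, 43, 1981.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZC26] Y. Zhang and Y.-C. Chen. Gradient-guided density peak clustering. arXiv:2610.01050, 2026.

## A Proof of Lemma 4.3

Put $m=s-1$ and $p=m/(n-1)$. For $\|\mathbf x\|^2=u$, let $F_u$ be the distribution function of $D=\|\mathbf y-\mathbf x\|^2$ with $\mathbf y\sim\gamma$. Let $N(\tau)$ count the other sample points within squared distance $\tau$ of $\mathbf x$. We compare

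$$\frac smQ_s(\mathbf x)=\int_0^\infty\Big(1-\frac{N(\tau)}m\Big)_+d\tau\qquad\text{with}\qquad q(u)=\int_0^\infty\Big(1-\frac{F_u(\tau)}p\Big)_+d\tau. \tag{9}$$

**Growth of $q$:** We claim that

$$q'(u)\ge\frac{q(u)}{16(d+u)}. \tag{10}$$

For $p=1$ this holds because $q=d+u$. Otherwise let $F_u(t)=p$, so that $q=\mathbb E[D\mid D\le t]\le\min(t,d+u)$.

The Laplace transform of $D$ is $(1+2\lambda)^{-d/2}e^{-\lambda u/(1+2\lambda)}$. Differentiating in $u$ shows that $-\partial_uF_u$ is the density of $D+Z$, where $Z$ is an independent $\chi^2_2$ variable. Hence

$$q'(u)=\Pr(D+Z\le t\mid D\le t).$$

Let $\eta=1/(2(d+u))$. By convexity, $\|\mathbf x+(1-\eta)\mathbf z\|^2\le\|\mathbf x+\mathbf z\|^2+\eta u$. Rescaling the ball about $\mathbf x$ therefore gives

$$F_u((1-\eta)^2t)\ge(1-\eta)^de^{-\eta u/2}F_u(t)\ge p/2.$$

So, given $D\le t$, we have $t-D\ge\eta t\ge\eta q$ with probability at least $1/2$. Since $\eta q\le1/2$, we also have $\Pr(Z\le\eta q)=1-e^{-\eta q/2}\ge\eta q/4$. This proves (10).

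**Sampling error:** Define $t_2$ by $F_u(t_2)=2p$, with $t_2=\infty$ if $2p\ge1$. By (4), both integrands in (9) vanish beyond $t_2$, and below $t_2$ they differ by at most $C\sqrt{L/m}$.

Let $W=C(\sqrt{dL}+L)$ with $C$ large. By (3), for every $u$ in the range of the squared sample norms,

$$\Pr(|D-2d|>zW)\le n^{-4z}\qquad(z\ge1).$$

So w.h.p. all squared distances between sample points lie in $[2d-W,2d+W]$. Below this interval the integrands differ by at most $nF_u(\tau)/m$, and above it by at most $n(1-F_u(\tau))/m$. These two ranges contribute at most $W/m$. Altogether,

$$\Big|\frac smQ_s(\mathbf x)-q(u)\Big|\le C\sqrt{L/m}\,\min(t_2,W). \tag{11}$$

**Relative error:** We claim that $\min(t_2,W)\le CL^6q(u)/\sqrt d$.

If $d\ge L^2$, then $W\le C\sqrt{dL}\le d$ and $F_u(d)\le p/2$. So $q\ge d/2$, and the claim follows.

If $d<L^2$, then $u,W\le CL^2$. Put $r^2=\min(t_2,L^{-3})$. For large $n$, the Gaussian density varies by a factor of at most $2$ on $B(\mathbf x,r)$. Hence

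$$F_u(r^2/64)\le2\cdot8^{-d}F_u(r^2)\le p/2,$$

and $q\ge r^2/128$. Since $\min(t_2,W)\le CL^5r^2$ and $\sqrt d\le L$, the claim follows again.

**Conclusion:** By (11), simultaneously for all sample points and all $s\ge L^{16}$,

$$\Big|\ln\Big(\frac smQ_s(\mathbf x)\Big)-\ln q(\|\mathbf x\|^2)\Big|\le\frac{CL^{13/2}}{\sqrt{ds}}.$$

By (10) and $u\le CdL$, a gap of $L^8\sqrt{d/s}$ in squared norm raises $\ln q$ by at least $cL^7/\sqrt{ds}$. For large $n$ this exceeds twice the error above, which proves the lemma. □
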